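\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xh}{\widehat{x}}
\newcommand{\sh}{\widehat{s}}
\newcommand{\Yt}{\widetilde{Y}}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{exa}{Example}

\title{The sharp memory cost of belief propagation\\ near the Kesten--Stigum threshold on general trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study message-passing algorithms that use an alphabet of $L$ symbols to recover a bit broadcast through a noisy tree. Evans, Kenyon, Peres and Schulman conjectured that such algorithms cannot reach the Kesten--Stigum threshold. For general $L$ this was known on regular trees, for rules that are constant on each level, with a gap lying between two undetermined powers of $L$. We prove the conjecture for arbitrary rules on every bounded-degree tree of branching number greater than one, and on supercritical Galton--Watson trees of finite variance. In each case the gap is of order $L^{-2}$. We also find the optimal dependence of the lower bound on the maximum degree, and the exact large-degree limit of the threshold on regular trees. The main tool is a local central limit theorem for the messages of any algorithm that loses little information.
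\end{abstract}

\section{Introduction}
Belief propagation (BP) computes posterior probabilities on a tree by passing real numbers along the edges. An implementation has to replace these numbers by symbols from a finite alphabet, and one would like to know how much statistical power this costs. The standard test case is the reconstruction problem. A random sign is copied down a tree $T$, each edge retaining correlation $\theta$, and it must be guessed from the signs at a distant level. Let $\br(T)$ be the branching number of $T$, which equals $d$ for the $d$-ary tree. BP beats random guessing when $\br(T)\theta^2>1$, and nothing does when $\br(T)\theta^2<1$~\cite{KS66,BRZ95,EKPS00}. This is the Kesten--Stigum threshold, which also governs community detection with two communities~\cite{MNS15}. Evans, Kenyon, Peres and Schulman~\cite{EKPS00} conjectured that no recursive algorithm with bounded memory attains it; see~\cite[Conjecture~2]{JKLM19}.

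Here we determine the order of the gap. Let $\theta_L(T)$ be the threshold for algorithms whose messages take $L$ values. For a tree with at most $\Delta$ children per vertex, and with branching number bounded away from one, we show that
\begin{align}\label{eq:intro}
 \frac{c}{L^2}\,\frac{\log \br(T)}{\log\Delta}\;\le\;\br(T)\,\theta_L(T)^2-1\;\le\;\frac{C}{L^2}.
\end{align}
Thus, on a fixed tree of this kind, $\frac12\log_2(1/\delta)+O(1)$ bits per message are necessary and sufficient when $\br(T)\theta^2=1+\delta$ and $\delta\to0$. The rules may be randomized and may differ at every vertex. On $d$-ary trees the two sides of~\eqref{eq:intro} match uniformly in $d$, and an analogous result holds on Galton--Watson trees. The factor $\log\Delta$ cannot be removed. In fact, there is a tree with unbounded degrees on which one-bit messages reach the threshold.

Mossel~\cite{Mos98} proved the conjecture on periodic trees for one-bit messages and a single odd rule. The closest work is by Jain, Koehler, Liu and Mossel~\cite{JKLM19}. They proved it for all $L$ on the $d$-ary tree, for rules that are constant on each level, and placed the gap between $L^{-C_d}$ and $L^{-c_d}$ for some exponents depending on $d$. We follow their strategy of linearizing BP, controlling fourth moments, and showing that the posterior mean of a good algorithm is too close to Gaussian to have only $L$ atoms. They measure closeness in Wasserstein distance. To obtain the sharp exponent we prove closeness in total variation, after smoothing at the scale of the rounding error, by an induction over scales. To handle irregular trees and rules we run this induction along a flow. Concavity estimates for the BP recursion, of the kind used below, appear in~\cite{BCMR06,PP10}. The technique of removing the operators placed between Bayes updates, so that the updates compose into a single one, appears in~\cite{AN13}. Unquantized BP near the threshold is studied in~\cite{GRP20}.

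Section~\ref{sec:setup} defines the algorithms, and Section~\ref{sec:general} states a bound on the information they can carry through a finite tree. Section~\ref{sec:app} combines this bound with an explicit algorithm to locate the thresholds. The bound is proved in Section~\ref{sec:proof:thm} and the algorithm is analyzed in Section~\ref{sec:proof:prop}. The appendices contain two technical lemmas and the large-degree limit.

\section{Finite-alphabet message passing as lossy Bayes updates}\label{sec:setup}
All trees are locally finite, with root $o$. We write $|v|$ for the depth of a vertex $v$ and $d_v$ for its number of children. Fix $\theta\in(0,1)$. The spin $\sigma_o$ is uniform on $\{\pm1\}$. Independently on each edge, the child has the spin of its parent with probability $(1+\theta)/2$, and the opposite spin otherwise.

Let $T$ be finite, and let $\partial T$ be its set of leaves, that is, of vertices without children. An \emph{$L$-ary algorithm} gives each vertex $v$ a message $Y_v$ with at most $L$ possible values. At a leaf, $Y_v$ is a randomized function of $\sigma_v$. At any other vertex it is a randomized function of the messages of the children. Different vertices use independent randomness, and their rules are otherwise arbitrary. We put
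\begin{align*}
 x_v:=\ex[\sigma_v\mid Y_v],\qquad s_v:=\ex x_v^2,\qquad m_v:=\ex x_v^4 .
\end{align*}
The best guess of $\sigma_v$ from $Y_v$ is correct with probability $(1+\ex|x_v|)/2$, and $s_v\le\ex|x_v|\le\sqrt{s_v}$. So $s_v$ measures the information in the message. Since $\ex x_v=0$ and $\ex[\sigma_vx_v]=s_v$, we have
\begin{align}\label{eq:condmean}
 \ex[x_v\mid\sigma_v]=s_v\sigma_v .
\end{align}

The messages of the children $i$ of $v$ are independent given $\sigma_v$, and $\ex[\sigma_v\mid Y_i]=\theta x_i$. By Bayes' rule, the posterior mean of $\sigma_v$ given all of them is
\begin{align}\label{eq:bp}
 \xh=\frac{\prod_i(1+\theta x_i)-\prod_i(1-\theta x_i)}{\prod_i(1+\theta x_i)+\prod_i(1-\theta x_i)},
 \qquad\text{and}\qquad x_v=\ex[\xh\mid Y_v].
\end{align}
Every algorithm therefore alternates an exact Bayes update with a conditional expectation. The latter cannot increase the second or fourth moment. The effect of the former is described by the next lemma, proved in Appendix~\ref{app:bayes}.

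\begin{lem}\label{lem:bayes}
Let $Y_1,\dots,Y_k$ be finitely valued and conditionally independent given a uniform sign $\sigma$. Assume that $y_i:=\ex[\sigma\mid Y_i]$ satisfies $|y_i|\le\theta$. Put
\[
 \xh:=\ex[\sigma\mid Y_1,\dots,Y_k],\qquad S:=\sum_i\ex y_i^2,\qquad J:=\sum_{i<j}\ex y_i^2\,\ex y_j^2 .
\]
Then:
\begin{enumerate}
\item[(a)] $\dfrac{S}{1+S}\le\ex\xh^2\le S-\dfrac{(1-\theta)J}{1+S}$;
\item[(b)] $\ex\xh^4\le\sum_i\ex y_i^4+40J$;
\item[(c)] the Kullback--Leibler divergence of the law of $(Y_1,\dots,Y_k)$ from the product of its marginals is at most $J$.
\end{enumerate}
\end{lem}

Part~(a) gives $s_o\le\sum_{u\in\partial T}\theta^{2|u|}$, a bound of the type proved in~\cite{EKPS00}. Our aim is to raise the exponent $2$ when $L$ is finite. This cannot be done one vertex at a time, since a vertex whose children use few symbols can pass on all their messages without loss.

\section{General information bound}\label{sec:general}
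Fix a real number $\Delta\ge2$. For a vertex $u$, let
\begin{align*}
 g_u:=\prod_{z\text{ strict ancestor of }u}\max\{1,d_z/\Delta\}.
\end{align*}
If no vertex has more than $\Delta$ children, then $g_u=1$ for all $u$.

\begin{thm}\label{thm:main}
For each $\theta_0\in(0,1)$ there is $c_0\in(0,1]$ with the following property. Let $\theta\le\theta_0$, $L\ge2$, $\Delta\ge2$, and $\eps:=c_0/(L^2\log\Delta)$. Then every $L$-ary algorithm on every finite tree $T$ satisfies
\begin{align}\label{eq:main}
 s_o\le 2\Big(\sum_{u\in\partial T}\theta^{(2+\eps)|u|}\,g_u^{\eps}\Big)^{1/(1+\eps)} .
\end{align}
\end{thm}

Section~\ref{sec:proof:thm} contains the proof. We first work out what the theorem says in the setting of~\cite{JKLM19}.

\begin{exa}\label{exa:regular}
Let $T$ be the $d$-ary tree of depth $n$, with $d\ge2$. Take $\Delta=d$, $\theta_0=2^{-1/3}$ and $c:=c_0/9$, and suppose that $d\theta^2\le1+c/L^2$. Then $d\theta^2\le5/4\le d^{1/3}$, so that $\theta\le d^{-1/3}\le\theta_0$ and $\theta^\eps\le e^{-3c/L^2}$. The sum in~\eqref{eq:main} is $(d\theta^{2+\eps})^n\le e^{-2cn/L^2}$.
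\end{exa}

Since $\eps\le1$, the information decays exponentially throughout a window above the Kesten--Stigum threshold.

\begin{cor}
There is an absolute constant $c>0$ such that, if $d,L\ge2$ and $d\theta^2\le1+c/L^2$, every $L$-ary algorithm on the $d$-ary tree of depth $n$ has $s_o\le2e^{-cn/L^2}$.
\end{cor}

\section{Reconstruction with bounded memory on infinite trees}\label{sec:app}
Let $T$ be infinite, and let $T_n$ be the union of the paths from $o$ to the vertices of depth $n$. We say that reconstruction is \emph{possible with $L$ symbols} if $\liminf_n\sup s_o>0$, where the supremum runs over $L$-ary algorithms on $T_n$. Let $\theta_L(T)$ be the infimum of the $\theta\in(0,1)$ for which this holds, with $\inf\emptyset:=1$.

A \emph{flow} is a nonnegative function $\mu$ on the vertices such that $\mu_v$ is the sum of $\mu_i$ over the children $i$ of $v$. On a finite tree this is not required at the leaves. A \emph{cutset} of an infinite tree is a minimal finite set of vertices that meets every infinite path from $o$. The branching number $\br(T)$ is the supremum of the $\lambda\ge1$ for which some nonzero flow satisfies $\mu_v\le\lambda^{-|v|}$ for all $v$. We use two facts from~\cite{Lyo90}. First, if $\lambda>\br(T)$, then the infimum over cutsets $\Pi$ of $\sum_{u\in\Pi}\lambda^{-|u|}$ is zero. Second, a Galton--Watson tree with mean offspring $d>1$ has branching number $d$, almost surely on survival.

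\subsection{A quantized message-passing algorithm}\label{sec:alg}
Rounding a variable to $L$ values costs a fraction $O(L^{-2})$ of its variance, provided its kurtosis is bounded. Repeated rounding can inflate the kurtosis, while adding comparable independent terms reduces it. Our algorithm therefore rounds only at vertices where no child dominates. It has two ingredients.

The first is a companding quantizer of the classical kind (see~\cite{GL00}). Let $\psi(x):=x/(1+x)$ for $x\ge0$, let $k:=\lceil L/2\rceil$, and set
\begin{align*}
 q_L(x):=\sign(x)\,\psi^{-1}\big(\lfloor k\psi(|x|)\rfloor/k\big).
\end{align*}
This function takes $2k-1\le L$ values.

The second is \emph{damping}. For $\rho\in[0,1]$, keep a message with probability $\rho$, and otherwise replace it by an independent sample from its marginal law. This leaves the marginal law unchanged and multiplies the posterior mean attached to each symbol by $\rho$. It can thus lower $s_v$ to any smaller positive value, without changing $m_v/s_v^2$.

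Algorithm~\ref{alg:mp} uses these operations to give each vertex a prescribed amount $t_v>0$ of information. The targets $t_v$ are computed from a flow, in~\eqref{eq:targets} below.

\begin{algorithm}[ht]
\caption{Message passing with $L$ symbols and targets $(t_v)$}\label{alg:mp}
For each vertex $v$, from the leaves to the root:
\begin{enumerate}
\item If $v$ is a leaf, let $\Yt:=\sigma_v$.
\item Otherwise, if some child $i$ has $\theta^2t_i\ge t_v$, let $\Yt:=Y_i$ for one such child.
\item Otherwise, compute $\xh$ from~\eqref{eq:bp}. If $L\ge60$, let $\Yt:=q_L\big(\xh/(\ex\xh^4)^{1/4}\big)$. If $L<60$, let $\Yt:=\sign(\xh)$, breaking ties with a fair coin.
\item Obtain $Y_v$ by damping $\Yt$ so that $s_v=t_v$.
\end{enumerate}
\end{algorithm}

\subsection{Location of the threshold}
Let $N(v)$ be the number of strict ancestors of $v$ that have at least two children. Put
\begin{align*}
 \omega:=(1-1800/L^2)^{-1}\quad\text{for }L\ge60,\qquad \omega:=320\quad\text{for }2\le L<60 .
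\end{align*}
Then $\omega\le1+C_1/L^2$ for an absolute constant $C_1$. The algorithm loses at most a factor $\omega$ at each branching vertex, in the following sense.

\begin{prop}\label{prop:alg}
Let $L\ge2$, and let $\mu$ be a nonzero flow on a finite tree such that
\begin{align}\label{eq:flowcond}
 \mu_v\le\theta^{2|v|}\,\omega^{-N(v)}\qquad\text{for all }v .
\end{align}
Then some $L$-ary algorithm has $s_o=\mu_o/(\omega L^2)$.
\end{prop}

This is proved in Section~\ref{sec:proof:prop}. A nonzero flow on an infinite tree that satisfies~\eqref{eq:flowcond} restricts to such a flow on every $T_n$. It therefore makes reconstruction possible with $L$ symbols. We can now state the main result on thresholds.

\begin{thm}\label{thm:threshold}
For each $B_0>1$ there is $c>0$ such that the following hold for all $L\ge2$.
\begin{enumerate}
\item[(a)] If $T$ has at most $\Delta$ children per vertex and $B:=\br(T)\ge B_0$, then
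\[
 \frac{c}{L^2}\,\frac{\log B}{\log\Delta}\le B\,\theta_L(T)^2-1\le\frac{C_1}{L^2}.
\]
\item[(b)] Let $T$ be a Galton--Watson tree whose offspring number $K$ has mean $d\ge B_0$ and finite variance. Almost surely on survival,
\[
 \frac{c}{L^2}\,\frac{\log d}{\log\ex K^2}\le d\,\theta_L(T)^2-1\le\frac{C_1}{L^2}.
\]
\end{enumerate}
In particular, $d\,\theta_L^2-1$ is of order $L^{-2}$ on $d$-ary trees and on Poisson$(d)$ trees, uniformly over $d\ge B_0$.
\end{thm}

\begin{proof}
If $\br(T)\theta^2>\omega$, there is a nonzero flow with $\mu_v\le(\theta^2/\omega)^{|v|}$. Since $N(v)\le|v|$, it satisfies~\eqref{eq:flowcond}. Hence $\br(T)\theta_L(T)^2\le\omega$ for every infinite tree, which gives both upper bounds. For the lower bounds we apply Theorem~\ref{thm:main} with $\theta_0:=B_0^{-1/3}$. Note that $\eps\le1$.

In case~(a), suppose that $B\theta^{2+\eps}<1$. Then $\theta\le\theta_0$. Fix a cutset $\Pi$. For all large $n$, deleting the strict descendants of $\Pi$ from $T_n$ leaves a finite tree with leaf set $\Pi$. An algorithm on $T_n$ induces one on this tree, because the whole computation below $u\in\Pi$ is a randomized function of $\sigma_u$. Thus
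\[
 s_o\le2\Big(\sum_{u\in\Pi}\theta^{(2+\eps)|u|}\Big)^{1/(1+\eps)} .
\]
The right side can be made arbitrarily small by the choice of $\Pi$, so reconstruction is impossible. It follows that $B\theta_L(T)^2\ge B^{\eps/(2+\eps)}\ge1+\frac{\eps}{3}\log B$.

In case~(b), take $\Delta:=\max\{2,\ex K^2/(B_0^{1/4}-1)\}$. Since $\ex K^2\ge B_0^2$, the ratio $\log\Delta/\log\ex K^2$ is bounded in terms of $B_0$. Jensen's inequality for the size-biased law of $K$ gives
\[
 \ex\big[K\max\{1,K/\Delta\}^\eps\big]\le d\Big(1+\frac{\ex K^2}{d\Delta}\Big)^{\eps}\le d^{1+\eps/4}.
\]
Consequently $\sum_{|u|=n}\theta^{(2+\eps)n}g_u^\eps$ has mean at most $(\theta^{2+\eps}d^{1+\eps/4})^n$. If $\theta^{2+\eps}d^{1+\eps/4}<1$, then $\theta\le\theta_0$ and this sum tends to zero almost surely. The sum increases with $\theta$, so one null set serves for all such $\theta$. Passing from $T$ to $T_n$ does not increase $g_u$, so Theorem~\ref{thm:main} rules out reconstruction. Hence $d\theta_L(T)^2\ge d^{\eps/(4+2\eps)}\ge1+\frac\eps6\log d$.
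\end{proof}

\subsection{The role of the degrees}
The lower bound in Theorem~\ref{thm:threshold}(a) is attained up to a constant, and some restriction on the degrees is necessary.

\begin{exa}
Replace each edge of the $\Delta$-ary tree by a path of $k$ edges, so that $B=\Delta^{1/k}$ and $N(v)=\lceil|v|/k\rceil$. The flow $\mu_v=\Delta^{-N(v)}$ satisfies~\eqref{eq:flowcond} when $\Delta\theta^{2k}\ge\omega$. Therefore
\[
 B\,\theta_L(T)^2-1\le\omega^{1/k}-1\le\frac{C_1}{L^2}\,\frac{\log B}{\log\Delta}.
\]
\end{exa}

\begin{exa}
Give each vertex of depth $j^2$ exactly $2^{2j+1}$ children, for $j\ge0$, and give every other vertex one child. Level $n$ has at least $2^n$ vertices, with equality when $n$ is a square. The unit flow that splits equally is at most $2^{-|v|}$, and $\br(T)=2$. Since $N(v)=\lceil\sqrt{|v|}\rceil$, a small multiple of this flow satisfies~\eqref{eq:flowcond} whenever $2\theta^2>1$. On this tree, one-bit messages reach the Kesten--Stigum threshold.
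\end{exa}

We do not determine the leading constant for a fixed tree. On regular trees of large degree it can be found exactly. Let $Z$ be standard Gaussian, and let $D_L$ be the infimum of $\ex(Z-q(Z))^2$ over functions $q$ with at most $L$ values.

\begin{thm}\label{thm:large}
Let $\mathbb{T}_d$ be the infinite $d$-ary tree. For every $L\ge2$,
\[
 \lim_{d\to\infty}d\,\theta_L(\mathbb{T}_d)^2=\frac1{1-D_L}.
\]
\end{thm}

The proof is in Appendix~\ref{app:large}. The classical values are $D_2=1-2/\pi$ and $D_L\sim\frac{\sqrt3\,\pi}{2}L^{-2}$ as $L\to\infty$~\cite{GL00}. So the limit equals $\pi/2$ for one-bit messages, and $1+(\frac{\sqrt3\,\pi}{2}+o(1))L^{-2}$ for large alphabets.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof:thm}
In this section, $C$ denotes constants that depend only on $\theta_0$. We use three small parameters
\[
 \tau_0\le1/4,\qquad h\le1/64,\qquad \eta_0\le h/16 .
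\]
They are fixed in Section~\ref{sec:proof:clt} as functions of $\theta_0$ alone, and the constants $C$ do not depend on how they are chosen. Put $\alpha:=\eps/(1+\eps)$. We then take $c_0$ so small that, for all $L,\Delta\ge2$,
\begin{align}\label{eq:alpha}
 \alpha\le\frac14,\qquad\Big(\frac{\Delta}{h(1-\theta_0)}\Big)^{\alpha}\le1+\frac{\eta_0}{L^2}.
\end{align}
This is possible because $\alpha\le c_0/(L^2\log\Delta)$. In particular $\Delta^\alpha\le2$.

Let $F_v$ be the sum of $\theta^{(2+\eps)|u|}g_u^\eps$ over the leaves $u$ at or below $v$. This is a positive flow. Let $\nu_v:=\theta^{|v|}/g_v$, so that the children $i$ of any vertex $z$ satisfy
\begin{align}\label{eq:nu}
 \nu_i\le\theta\nu_z,\qquad\sum_i\nu_i\le\Delta\nu_z .
\end{align}
Define
\begin{align*}
 \Phi_v:=2\,\theta^{-2|v|}F_v^{1-\alpha}\nu_v^{\alpha},\qquad \xi_v:=x_v/\sqrt{\Phi_v}.
\end{align*}
Then $\Phi_u=2$ at each leaf, and $\Phi_o$ is the right side of~\eqref{eq:main}. We will show that $s_v\le\Phi_v$ for all $v$.

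Suppose not, and fix a deepest vertex $v$ with $s_v>\Phi_v$. For the rest of the section, all vertices belong to the subtree rooted at $v$. Every vertex $u\ne v$ then has $\ex\xi_u^2\le1$. Call a vertex $w$ \emph{$\eta$-tight} if $s_w\ge(1-\eta)\Phi_w$. The vertex $v$ is $\eta$-tight for all $\eta\ge0$, while no leaf is $\eta$-tight for $\eta<1/2$.

When a vertex $w$ is under consideration and $u$ lies at or below it, we write $k_u:=|u|-|w|$ and
\begin{align}\label{eq:ab}
 \mu_u:=\frac{F_u}{F_w},\qquad
 b_u:=\theta^{2k_u}\frac{\Phi_u}{\Phi_w}=\mu_u^{1-\alpha}\Big(\frac{\nu_u}{\nu_w}\Big)^{\alpha},\qquad
 a_u:=\theta^{2k_u}\frac{s_u}{\Phi_w}=b_u\,\ex\xi_u^2 .
\end{align}
Thus $\mu$ is a unit flow from $w$, and $a_u\le b_u$ for $u\ne w$.

We need three lemmas. The first controls fourth moments.

\begin{lem}\label{lem:fourth}
Every vertex $w$ satisfies $\ex\xi_w^4\le\kappa:=640/(1-\theta_0)$.
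\end{lem}

The second shows that at a tight vertex, $\xi_w$ is close to a sum of small and almost independent terms.

\begin{lem}\label{lem:linear}
Let $\eta_0/L^2\le\eta\le\eta_0$, and let $w$ be $\eta$-tight. There is a set $\Pi$ of strict descendants of $w$ such that:
\begin{enumerate}
\item[(a)] $1-\eta\le\sum_{u\in\Pi}a_u\le\sum_{u\in\Pi}b_u\le1+\eta$, and $b_u\le\sqrt h$ for all $u\in\Pi$;
\item[(b)] $\ex\big(\xi_w-\sum_{u\in\Pi}\sqrt{b_u}\,\xi_u\big)^2\le C\eta$;
\item[(c)] the law of $(\xi_u)_{u\in\Pi}$ is within $C\sqrt{\eta/h}$ of the product of its marginals, in total variation.
\end{enumerate}
\end{lem}

The third is the local limit theorem. It says that an $\eta$-tight vertex looks Gaussian down to a scale of order $\sqrt\eta$. We write $\TV(X,X')$ for the total variation distance between the laws of $X$ and $X'$. The letters $Z,Z',Z_u$ denote standard Gaussians, independent of each other and of everything else.

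\begin{lem}\label{lem:clt}
The parameters $\tau_0,h,\eta_0$ can be chosen, depending only on $\theta_0$, so that the following holds. For each integer $0\le j\le\log_2L$ and each $4^{-j}\eta_0$-tight vertex $w$,
\[
 \TV\big(\xi_w+2^{-j}\tau_0Z,\;Z\big)\le1/100 .
\]
\end{lem}

Assuming the lemmas, take $w=v$ and $j=\lfloor\log_2L\rfloor$, so that $\tau:=2^{-j}\tau_0\le1/(2L)$. The variable $\xi_v$ takes at most $L$ values. Let $A$ be the set of points within $2\tau$ of one of them. Its Lebesgue measure is at most $4\tau L\le2$, so $Z\in A$ with probability at most $2/\sqrt{2\pi}<0.8$. On the other hand, $\xi_v+\tau Z\in A$ with probability at least $0.95$. This contradicts Lemma~\ref{lem:clt} and proves the theorem.

\subsection{Proof of Lemma~\ref{lem:fourth}}
The claim holds at the leaves. Assume it for the children $i$ of $w$. By Lemma~\ref{lem:bayes}(b) and $a_i\le b_i$,
\begin{align}\label{eq:fourth}
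 \ex\xi_w^4\le\kappa\sum_ib_i^2+40\sum_{i<j}b_ib_j .
\end{align}
Write $\max_i\mu_i=1-y$. By~\eqref{eq:nu}, \eqref{eq:ab} and H\"older's inequality, any set $A$ of children satisfies $\sum_{i\in A}b_i\le2(\sum_{i\in A}\mu_i)^{1-\alpha}$. Apply this to all the children, and to all but one with the largest $\mu_i$. This gives
\[
 \sum_{i<j}b_ib_j\le4y^{1-\alpha}\le4(y+\alpha).
\]
Moreover $\sum_ib_i^2\le\theta^{2\alpha}\sum_i\mu_i^{2-2\alpha}\le\theta^{2\alpha}(1-y)^{1/2}$. Since $\theta^{2\alpha}\le1-2\alpha(1-\theta)$, we obtain
\[
 1-\sum_ib_i^2\ge\max\{y/2,\;2\alpha(1-\theta)\}\ge(1-\theta_0)(y+\alpha)/4 .
\]
By the choice of $\kappa$, the right side of~\eqref{eq:fourth} is at most $\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}
Let $\Lambda$ be the set of non-leaf vertices $z$ at or below $w$ with $\mu_z>h$. It is a subtree containing $w$, and it has at most $1/h$ vertices at each depth. Let $\Pi$ consist of the children of vertices of $\Lambda$ that are not themselves in $\Lambda$. Each path from $w$ to a leaf meets $\Pi$ exactly once, so $\sum_{u\in\Pi}\mu_u=1$. By~\eqref{eq:nu},
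\[
 \sum_{u\in\Pi}\frac{\nu_u}{\nu_w}\le\Delta\sum_{z\in\Lambda}\theta^{k_z}\le\frac{\Delta}{h(1-\theta_0)} .
\]
H\"older's inequality and~\eqref{eq:alpha} now give
\begin{align}\label{eq:holder}
 \sum_{u\in A}b_u\le(1+\eta)\Big(\sum_{u\in A}\mu_u\Big)^{1-\alpha}\qquad\text{for all }A\subset\Pi .
\end{align}

We compare the algorithm with exact BP started from the messages on $\Pi$. For $z\in\Lambda\cup\Pi$, let $\Pi_z$ be the part of $\Pi$ at or below $z$, and put
\[
 \xh_z:=\ex[\sigma_z\mid(Y_u)_{u\in\Pi_z}],\qquad \sh_z:=\ex\xh_z^2,\qquad S_z:=\sum_{u\in\Pi_z}\theta^{2(k_u-k_z)}s_u .
\]
For $z\in\Pi$ we have $\sh_z=S_z$. For $z\in\Lambda$, with $i,j$ ranging over its children, put
\[
 e_z:=\theta^2\sum_i\sh_i-\sh_z,\qquad J_z:=\theta^4\sum_{i<j}S_iS_j .
\]
Lemma~\ref{lem:bayes} applies at $z$, with the vectors $(Y_u)_{u\in\Pi_i}$ as observations, and shows that $e_z\ge0$. Telescoping gives
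\begin{align}\label{eq:telescope}
 \theta^{2k_z}(S_z-\sh_z)=\sum_{z'\in\Lambda\text{ at or below }z}\theta^{2k_{z'}}e_{z'} .
\end{align}
The message $Y_w$ is a randomized function of $(Y_u)_{u\in\Pi}$, so $x_w=\ex[\xh_w\mid Y_w]$. Hence
\begin{align}\label{eq:chain}
 (1-\eta)\Phi_w\le s_w\le\sh_w\le S_w=\Phi_w\sum_{u\in\Pi}a_u\le\Phi_w\sum_{u\in\Pi}b_u\le(1+\eta)\Phi_w .
\end{align}
This proves the first half of~(a).

Next let $z\in\Lambda\cup\Pi$ have $\mu_z>h$. Applying~\eqref{eq:holder} to $\Pi\setminus\Pi_z$, we find
\begin{align}\label{eq:heavy}
 \frac{\theta^{2k_z}S_z}{\Phi_w}=\sum_{u\in\Pi_z}a_u\ge1-\eta-(1+\eta)(1-h)^{1/2}\ge\frac h2-2\eta\ge\frac h4 .
\end{align}
If such a $z$ were in $\Pi$, it would be a leaf, and we would have $b_z-a_z\ge a_z\ge h/4>2\eta$. This is impossible, since by~\eqref{eq:chain} the nonnegative numbers $b_u-a_u$, $u\in\Pi$, sum to at most $2\eta$. So every $u\in\Pi$ has $\mu_u\le h$ and $b_u\le h^{1-\alpha}\le\sqrt h$, which completes~(a).

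For $z\in\Lambda$, equations~\eqref{eq:telescope} and~\eqref{eq:chain} give $\theta^{2k_z}(S_z-\sh_z)\le2\eta\Phi_w\le h\Phi_w/8$. Comparing with~\eqref{eq:heavy}, we obtain
\begin{align}\label{eq:interior}
 S_z\le2\sh_z\le2,\qquad\text{and hence}\qquad\theta^{2k_z}\ge h\Phi_w/8 .
\end{align}
In particular $\theta^2\sum_i\sh_i\le S_z\le2$, and $\sh_i\ge S_i/2$ for every child $i$ of $z$. Lemma~\ref{lem:bayes}(a) therefore yields $e_z\ge(1-\theta)J_z/12$. Summing with~\eqref{eq:telescope}, and then using~\eqref{eq:interior}, we get
\begin{align}\label{eq:energy}
 \sum_{z\in\Lambda}\theta^{2k_z}J_z\le C\eta\Phi_w,\qquad\sum_{z\in\Lambda}J_z\le C\eta/h .
\end{align}

To prove~(b), let $\ell:=\sum_{u\in\Pi}\theta^{k_u}x_u$, so that $\ell/\sqrt{\Phi_w}=\sum_{u\in\Pi}\sqrt{b_u}\,\xi_u$. By~\eqref{eq:condmean}, $\ex[\xh_w\ell]=\ex[\sigma_w\ell]=S_w$. If distinct $u,u'\in\Pi$ have last common ancestor $z$, the same identity gives $\ex[x_ux_{u'}]=s_us_{u'}\theta^{k_u+k_{u'}-2k_z}$. Thus $\ex\ell^2=S_w+2\sum_{z\in\Lambda}\theta^{2k_z}J_z$, and
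\[
 \ex(\xh_w-\ell)^2=\sh_w-S_w+2\sum_{z\in\Lambda}\theta^{2k_z}J_z\le C\eta\Phi_w .
\]
Also $\ex(\xh_w-x_w)^2=\sh_w-s_w\le2\eta\Phi_w$. Part~(b) follows from the triangle inequality.

For~(c), the divergence of the law of $(Y_u)_{u\in\Pi}$ from the product of its marginals is the sum of the marginal entropies minus the joint entropy. It telescopes into a sum over $z\in\Lambda$ of the same quantity for the vectors $(Y_u)_{u\in\Pi_i}$, where $i$ ranges over the children of $z$. By Lemma~\ref{lem:bayes}(c) and $\sh_i\le S_i$, the term for $z$ is at most $J_z$. Now apply~\eqref{eq:energy} and Pinsker's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:clt}}\label{sec:proof:clt}
Let $W_1$ be the Wasserstein distance of order one. Since $\TV(x+tZ,x'+tZ)\le|x-x'|/t$ for real $x,x'$ and $t>0$, we have
\begin{align}\label{eq:smooth}
 \TV(X+tZ,X'+tZ)\le W_1(X,X')/t,\qquad\TV(Z+tZ',Z)\le t .
\end{align}
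We also use the mean central limit theorem~\cite{Gol10}: if the $X_i$ are independent and centered, with variances summing to one, then $W_1(\sum_iX_i,Z)\le\sum_i\ex|X_i|^3$.

We argue by induction on $j$, for all vertices at once. Put $\eta:=4^{-j}\eta_0$ and $\tau:=2^{-j}\tau_0$, and note that $\eta\ge\eta_0/L^2$. Let $w$ be $\eta$-tight, and take $\Pi$ from Lemma~\ref{lem:linear}. Let $(\xi_u')_{u\in\Pi}$ be independent, with $\xi'_u$ distributed as $\xi_u$, and put $R:=\sum_{u\in\Pi}\sqrt{b_u}\,\xi'_u$. The ratio $\sqrt\eta/\tau$ does not depend on $j$. Hence parts~(b) and~(c) of Lemma~\ref{lem:linear}, together with~\eqref{eq:smooth}, give
\begin{align}\label{eq:replace}
 \TV(\xi_w+\tau Z,\;R+\tau Z)\le C\sqrt{\eta_0}/\tau_0+C\sqrt{\eta_0/h}.
\end{align}
The variance of $R$ is $\sum_ua_u$, which is within $\eta\le h$ of one. By Lemmas~\ref{lem:fourth} and~\ref{lem:linear}(a), the third absolute moments of its terms sum to at most $\kappa^{3/4}\sum_ub_u^{3/2}\le Ch^{1/4}$. Therefore
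\begin{align}\label{eq:w1}
 W_1(R,Z)\le Ch^{1/4}.
\end{align}
We claim that
\begin{align}\label{eq:claim}
 \TV(R+\tau Z,\;Z)\le C\sqrt{\tau_0}+Ch^{1/4}/\tau_0 .
\end{align}
For $j=0$ this follows at once from~\eqref{eq:smooth} and~\eqref{eq:w1}.

Let $j\ge1$. A vertex $u\in\Pi$ that is not $4\eta$-tight has $b_u-a_u>4\eta b_u$. Since $\sum_u(b_u-a_u)\le2\eta$, the weights $b_u$ of these vertices sum to at most $1/2$. The $4\eta$-tight vertices of $\Pi$ thus have total weight at least $1/4$. Each weight is at most $\sqrt h\le1/8$, so we can choose a set $G$ of these vertices with
\[
 1/8\le\sum_{u\in G}b_u\le1/4 .
\]
We now distribute the noise $\tau Z$ among the vertices of $G$ only. Because $\sum_{u\in G}b_u(2\tau)^2\le\tau^2$, each of them can be smoothed at the coarser scale $2\tau$. That is, $X:=R+\tau Z$ has the law of
\[
 \sum_{u\in G}\sqrt{b_u}\,V_u+R',\qquad V_u:=\xi'_u+2\tau Z_u,
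\]
where $R'$ is independent of the $V_u$. The induction hypothesis gives $\TV(V_u,Z)\le1/100$ for all $u\in G$. Lemma~\ref{lem:shift} of Appendix~\ref{app:shift} then shows that $\TV(X+y,X)\le C(|y|+\sqrt h)$ for all real $y$. Hence, for any $t>0$,
\begin{align*}
 \TV(X,Z)&\le\TV(X,X+tZ')+\TV(X+tZ',Z+tZ')+\TV(Z+tZ',Z)\\
 &\le C(t+\sqrt h)+(Ch^{1/4}+\tau_0)/t+t ,
\end{align*}
where we used~\eqref{eq:smooth} and $W_1(X,Z)\le W_1(R,Z)+\tau_0$. Taking $t=\sqrt{\tau_0}$ proves~\eqref{eq:claim}.

Combining~\eqref{eq:replace} and~\eqref{eq:claim}, we have
\[
 \TV(\xi_w+\tau Z,Z)\le C\Big(\sqrt{\tau_0}+\frac{h^{1/4}}{\tau_0}+\frac{\sqrt{\eta_0}}{\tau_0}+\sqrt{\frac{\eta_0}{h}}\Big),
\]
where $C$ depends only on $\theta_0$, and in particular not on $j$. Choose first $\tau_0$, then $h$, and then $\eta_0$, so that the right side is at most $1/100$. This closes the induction. \qed

\section{Proof of Proposition~\ref{prop:alg}}\label{sec:proof:prop}
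Vertices with $\mu_v=0$ can be ignored, and deleting them does not increase $N$. So we assume that $\mu$ is positive, and run Algorithm~\ref{alg:mp} with
\begin{align}\label{eq:targets}
 t_v:=\frac{\mu_v\,\theta^{-2|v|}\,\omega^{N(v)}}{\omega L^2}\le\frac1{\omega L^2}.
\end{align}
We show by induction from the leaves that $s_v=t_v$ and $m_v\le40t_v^2$. Let $\tilde s$ and $\tilde m$ be the second and fourth moments of $\ex[\sigma_v\mid\Yt]$. In view of the damping step, it suffices to check that
\begin{align}\label{eq:goal}
 \tilde s\ge t_v,\qquad\tilde m\le40\tilde s^2 .
\end{align}
In step~1 we have $\tilde s=\tilde m=1$. In step~2 the posterior mean is $\theta x_i$. In both cases~\eqref{eq:goal} holds. A vertex with a single child $i$ has $\theta^2t_i=t_v$, so it is covered by step~2.

In step~3, the vertex has at least two children, and so $S:=\theta^2\sum_it_i=\omega t_v\le L^{-2}$. The numbers $p_i:=\theta^2t_i/S$ sum to one, and each is less than $1/\omega$. Thus $P:=\sum_ip_i^2\le1/\omega$. Lemma~\ref{lem:bayes}, with $J=S^2(1-P)/2$, gives
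\begin{align}\label{eq:before}
 \ex\xh^2\ge S(1-L^{-2}),\qquad\ex\xh^4\le40PS^2+20(1-P)S^2\le20(1+1/\omega)S^2 .
\end{align}

\subsection{The case $L\ge60$}
Let $x\ge0$ and $y:=q_L(x)$. Then $0\le y\le x$, and
\[
 \frac{x-y}{(1+x)(1+y)}=\psi(x)-\psi(y)\le\frac2L .
\]
So $|x-q_L(x)|\le2(1+|x|)^2/L$ for all real $x$. If $\ex X^4=1$, it follows that $\ex(X-q_L(X))^2\le64/L^2$. Conditional expectation minimizes the mean squared error, and therefore
\[
 \ex\xh^2-\tilde s=\ex\big(\xh-\ex[\xh\mid\Yt]\big)^2\le64(\ex\xh^4)^{1/2}/L^2\le405\,S/L^2 .
\]
Put $\zeta:=1-1/\omega=1800/L^2$. By~\eqref{eq:before}, $\tilde s\ge S(1-\zeta/4)\ge t_v$, and
\[
 \tilde m\le\ex\xh^4\le40S^2(1-\zeta/2)\le40S^2(1-\zeta/4)^2\le40\tilde s^2 .
\]

\subsection{The case $L<60$}
Here every message is a sign. Each step of the algorithm commutes with reversing all spins and messages, so $\ex[\sigma_v\mid\Yt]=\Yt\,\ex|\xh|$ in step~3. Hence $\tilde m=\tilde s^2$. By H\"older's inequality and~\eqref{eq:before},
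\[
 \tilde s=(\ex|\xh|)^2\ge\frac{(\ex\xh^2)^3}{\ex\xh^4}\ge\frac{(S/2)^3}{40S^2}=\frac S{320}=t_v .
\]
This establishes~\eqref{eq:goal} in all cases. At the root we obtain $s_o=t_o=\mu_o/(\omega L^2)$. \qed

\appendix

\section{Proof of Lemma~\ref{lem:bayes}}\label{app:bayes}
Let $\ell:=\sum_iy_i$. As in~\eqref{eq:condmean}, $\ex[y_i\mid\sigma]=\sigma\,\ex y_i^2$. Hence
\begin{align}\label{eq:ell}
 \ex[\xh\ell]=\ex[\sigma\ell]=S,\qquad\ex\ell^2=S+2J\le S+S^2 .
\end{align}
The lower bound in~(a) follows from the Cauchy--Schwarz inequality.

For the other claims we add one observation at a time. Let $x:=\ex[\sigma\mid Y_1,\dots,Y_{i-1}]$, $y:=y_i$ and $p:=xy$. Let $Q$ be the product of the law of $(Y_1,\dots,Y_{i-1})$ and the law of $Y_i$. Under $Q$, the variables $x$ and $y$ are independent and centered. The true joint law has density $1+p$ with respect to $Q$, and the updated posterior mean is $z:=(x+y)/(1+p)$. Substituting $x+y=(1+p)z$ verifies the identities
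\begin{align*}
 (1+p)z^2&=(x+y)^2(1-p)+p^2(1+p)z^2,\\
 (1+p)z^4&=(x+y)^4(1-3p)+p^2(6+8p+3p^2)(1+p)z^4 .
\end{align*}
Since $|z|\le1$ and $|p|\le\theta$, the last terms are at most $(1+\theta)p^2$ and $34p^2$, respectively. Moreover,
\[
 \ex_Q[p(x+y)^2]=2\,\ex x^2\,\ex y^2,\qquad\ex_Q[p(x+y)^4]=\ex_Q[p^2(4x^2+6xy+4y^2)]\ge0 .
\]
Taking $Q$-expectations in the two identities, we get
\begin{align*}
 \ex z^2&\le\ex x^2+\ex y^2-(1-\theta)\,\ex x^2\,\ex y^2,\\
 \ex z^4&\le\ex x^4+\ex y^4+40\,\ex x^2\,\ex y^2 .
\end{align*}
The divergence of the joint law from $Q$ is at most the $\chi^2$-divergence, which is $\ex_Qp^2=\ex x^2\,\ex y^2$.

Let $S':=\sum_{j<i}\ex y_j^2$. By induction on $i$ and the lower bound already proved, $S'/(1+S)\le\ex x^2\le S'$. Summing the three estimates over $i$ gives~(a), (b) and, by the chain rule,~(c). \qed

\section{Proof of Theorem~\ref{thm:large}}\label{app:large}
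For a square-integrable $X$, let $D_L(X)$ be the infimum of $\ex\operatorname{dist}(X,A)^2$ over sets $A$ of at most $L$ real numbers. If $Y$ takes at most $L$ values, then
\[
 \ex\big(\ex[X\mid Y]^2\big)\le\ex X^2-D_L(X),
\]
and functions $Y$ of $X$ come arbitrarily close to equality. The quantity $D_L(X)^{1/2}$ is $1$-Lipschitz in the quadratic Wasserstein distance $W_2$. By Lyapunov's theorem, a sum of independent centered variables tends to $Z$ in $W_2$ if its variance tends to one and the sum of the fourth moments tends to zero. Below, $o(1)$ refers to $d\to\infty$, and is uniform over all message laws that obey the stated moment bounds. Note that $1-D_L\ge2/\pi>1/2$.

\medskip\noindent\emph{Upper bound.} Fix $\gamma>1/(1-D_L)$, and put $\theta^2:=\gamma/d$ and $t:=1/d$. For large $d$, we construct messages with $s_v=t$ and $m_v\le100t^2$ at every vertex. At a leaf, damp the spin.

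Suppose that the children of $v$ have such messages. Put $S:=\gamma t$ and $\ell:=\theta\sum_ix_i$. By~\eqref{eq:ell} and Lemma~\ref{lem:bayes}(a), $\ex(\xh-\ell)^2\le S^2$. Given $\sigma_v$, the messages are independent, with densities $1+\sigma_v\theta x_i$ relative to their marginal laws. So $\ell/\sqrt S$ has conditional mean $\sigma_v\sqrt S=o(1)$ and conditional variance $1+o(1)$, and the fourth moments of its terms sum to $O(1/d)$. Hence $W_2(\xh/\sqrt S,Z)=o(1)$.

It follows that $\xh$ can be quantized to $L$ values so that the resulting posterior mean has second moment
\[
 \tilde s\ge(1-D_L-o(1))S\ge\max\{t,S/2\}.
\]
By Lemma~\ref{lem:bayes}(b), its fourth moment is at most $(100/d+20)S^2\le100\tilde s^2$. Damping completes the inductive step. Thus $d\,\theta_L(\mathbb{T}_d)^2\le\gamma$ for large $d$.

\medskip\noindent\emph{Lower bound.} Fix $\gamma<1/(1-D_L)$, so that $\gamma<2$, and let $d\theta^2\le\gamma$. Let $A_n$ and $M_n$ be the suprema of $s_o$ and $m_o$ over $L$-ary algorithms on the tree of depth $n$. An algorithm for depth $n+1$ induces one for depth $n$, so $A_n$ decreases to a limit $A$. Suppose that $A>0$. By Lemma~\ref{lem:bayes}(b), $M_{n+1}\le(4/d)M_n+80A_n^2$. For $d\ge8$ we can therefore choose $n$ with $M_n\le200A^2$ and $A_n\le(1+1/d)A$.

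Take an algorithm for depth $n+1$ with $s_o\ge(1-1/d)A$. With $i$ ranging over the children of the root, $S:=\theta^2\sum_is_i$ satisfies
\[
 (1-1/d)A\le s_o\le S\le\gamma(1+1/d)A .
\]
For $r\in[-1,1]$, let $P_r$ be the law under which the $Y_i$ are independent, with densities $1+r\theta x_i$ relative to their marginal laws. Then $P_{\pm1}$ are their conditional laws given $\sigma_o=\pm1$. The score of this family is
\[
 H_r:=\sum_i\frac{\theta x_i}{1+r\theta x_i}.
\]
Under $P_r$ its terms are independent and centered. Their variances sum to $(1+o(1))S$, and their fourth moments sum to $O(S^2/d)$. The Fisher information of $Y_o$ therefore satisfies
\[
 I(r)=\ex_r\big(\ex_r[H_r\mid Y_o]^2\big)\le(1-D_L+o(1))S,
\]
uniformly in $r$ and in $\theta\le\sqrt{\gamma/d}$. Let $p_r$ be the law of $Y_o$ under $P_r$. The curve $r\mapsto\sqrt{p_r}$ has Euclidean speed $\sqrt{I(r)}/2$, so
\[
 s_o=\sum_y\frac{(p_1(y)-p_{-1}(y))^2}{2(p_1(y)+p_{-1}(y))}\le\big\|\sqrt{p_1}-\sqrt{p_{-1}}\big\|_2^2\le\sup_rI(r).
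\]
This gives $1-1/d\le\gamma(1-D_L+o(1))(1+1/d)$, which fails for large $d$. Hence $A=0$, and $d\,\theta_L(\mathbb{T}_d)^2\ge\gamma$ for large $d$. \qed

\section{A smoothing lemma}\label{app:shift}
The proof below uses the standard device of splitting off a smooth component from each summand; see, for example,~\cite{BC16}.

\begin{lem}\label{lem:shift}
Let $(V_u)$ be finitely many independent variables with $\TV(V_u,Z)\le1/100$. Let $b_u>0$ satisfy $\sum_ub_u\ge1/8$, and put $b_*:=\max_ub_u$ and $X:=\sum_u\sqrt{b_u}\,V_u$. Then, for an absolute constant $C$ and all real $y$,
\[
 \TV(X+y,X)\le C(|y|+b_*).
\]
\end{lem}

\begin{proof}
We may assume that $b_*\le1/100$. Group the indices according to the interval $(4^{-k-1}b_*,4^{-k}b_*]$, $k\ge0$, that contains $b_u$. Form pairs within each group, leaving at most one index per group unpaired. The unpaired weight is at most $4b_*/3$, so the paired weight is at least $1/10$. Let $\beta_j$ be the smaller weight in the $j$th pair. Then $\sum_j\beta_j\ge1/50$, and the pair contributes $\sqrt{\beta_j}\,(V+tV')$ to $X$, where $V,V'$ are its two variables and $t\in[1,2]$.

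Let $\varphi$ be the standard Gaussian density. The law of $V$ dominates a measure with density $f\le\varphi$ such that $\int(\varphi-f)\le1/100$. Since $\varphi\ge0.24$ on $[-1,1]$, we have $f\ge0.12$ on that interval, outside a set of measure at most $1/12$. Let $f_1$ be the corresponding function for $V'$. For $|r|\le1/2$,
\[
 \int_{-1/4}^{1/4}f(r-tx)f_1(x)\,dx\ge\Big(\frac12-\frac2{12}\Big)(0.12)^2\ge\frac1{250}.
\]
Hence $V+tV'$ has the law of $\chi_jU_j+(1-\chi_j)U'_j$. Here $\chi_j$ is Bernoulli with mean $1/250$, $U_j$ is uniform on $[-1/2,1/2]$, and $U'_j$ is some real variable. We take all these variables independent, within and across pairs.

The variable $M:=\sum_j\chi_j\beta_j$ has mean at least $1/12500$ and variance at most $b_*\ex M$. By Chebyshev's inequality, $M\ge1/25000$ outside an event of probability at most $Cb_*$. Condition on values of $(\chi_j)$ for which this bound holds. Then $X$ is the sum of $\sum_j\chi_j\sqrt{\beta_j}\,U_j$ and an independent variable. The former has a log-concave density with variance $M/12$. A log-concave density on the line is unimodal, and is bounded by the reciprocal of its standard deviation~\cite[Lemma~5.5]{LV07}. Shifting a unimodal density by $y$ moves it, in total variation, by at most $|y|$ times its maximum. The conditional distance is therefore at most $|y|\sqrt{12/M}\le C|y|$, and averaging over $(\chi_j)$ finishes the proof.
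\end{proof}

\end{document}
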